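# THE COST OF READING ALPHA FROM FACTOR LOADINGS IN HETEROGENEOUS INSTRUMENTED PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneous instrumented principal component analysis (HeterIPCA) lets firm characteristics reach alpha only through the $K$ estimated factor loadings. If the true alpha varies while the true loadings stay fixed, it must therefore be hidden in distortions of the loadings. We bound the resulting mean squared error for an $A$-Lipschitz loading network and a $B$-Lipschitz alpha head that acts asset by asset. Under a rank and density condition, the optimal error has order $A^{-K}+B^{-2}$ **if and only if $K=1$ or $K\geqslant5$**. For $K=2$ and $K=3$, the exact order contains a third term, $A^{-8/9}B^{-2/3}$ and $A^{-5/3}B^{-2/3}$ respectively, which is forced by crossings and links. For $K=4$, a third term is also necessary, but our bounds do not match. Moreover, no sequence of such networks is consistent for alpha, the loadings, and the marginal effects on the loadings at once.

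## 1 INTRODUCTION

Instrumented PCA (IPCA, Kelly et al. 2019) expresses the abnormal return (alpha) and the factor loadings of an asset as linear functions of its characteristics. HeterIPCA (Anonymous, 2026) replaces these functions by networks. It states a nonasymptotic error bound for smooth targets, and interprets the fitted loadings as smooth functions of the characteristics.

However, the alpha network of HeterIPCA does not receive the characteristics. It receives the fitted loadings, together with a macroeconomic state common to all assets. Hence **$K$ numbers must stay close to the true loadings while carrying one more number**. We call this restriction the **alpha bottleneck**. It binds even for linear IPCA.

A network can get through the bottleneck by rounding the loadings and writing alpha into the remaining digits, provided that it is steep enough. We ask how small the error can be at a given steepness. There are three difficulties:

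1. Standard topological arguments locate **one bad point**, which says little about a mean squared error.
2. The bottleneck values are **anchored** to the loadings, so steepness cannot be moved between the two networks by rescaling.
3. Continuous rounding has transition zones, in which different values of alpha **collide**.

Our contributions are as follows.

1. We prove **lower bounds** for every $K$, assuming that the true loadings and alpha have a Jacobian of rank $K+1$ on a region where the instruments have density bounded below. The bounds do not depend on width, depth, sample size, or asset graph.
2. We construct ReLU networks that **attain these bounds up to constants for every $K\neq4$**.
3. We show that accurate fits have **inaccurate marginal effects**, however steep the networks are allowed to be.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 IPCA and HeterIPCA

For an asset with characteristics $z$, IPCA has alpha $z^\top\Gamma_\alpha$ and loadings $\Gamma_\beta^\top z$, normalized by $\Gamma_\beta^\top\Gamma_\beta=\mathbb I_K$ and $\Gamma_\beta^\top\Gamma_\alpha=0$ (Kelly et al., 2019). HeterIPCA instead uses

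$$r_t=\Gamma_\alpha(G_\beta(Z_t),G_\gamma(Y_t))+G_\beta(Z_t)f_t+\epsilon_t, \tag{1}$$

where $G_\beta$ and $G_\gamma$ are graph networks, $\Gamma_\alpha$ is now a fully connected network, and $Y_t$ contains public instruments. The number of assets changes over time in Anonymous (2026), and $\Gamma_\alpha$ is described there as a firm-specific head. We therefore take $\Gamma_\alpha$ to act **on one row of $G_\beta$ at a time**. A head that reads the whole cross-section is outside our scope.

### 2.2 Topological Limits of Autoencoders

A continuous bottleneck of insufficient dimension has uniform error bounded away from zero (DeVore et al., 1989; Kvalheim & Sontag, 2025). The closest quantitative observation that we know is Remark 10 of Kvalheim & Sontag (2024): a Lipschitz bound spreads one bad point over a set of positive measure. In our problem, that argument gives a lower bound of order $(AB)^{-(K+1)}$. **Each term of our lower bound is polynomially larger.**

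Dimension reduction by folded curves goes back to Shannon (1949); see also Floor & Ramstad (2009). Our elementary term $B^{-2}$ is the familiar spacing error of such codes.

### 2.3 Concept Bottleneck Models

Concept bottleneck models (Koh et al., 2020) also predict a target from intermediate values with a prescribed meaning. When the concepts are incomplete, trained models leak additional information through them (Mahinpei et al., 2021; Parisini et al., 2025). Espinosa Zarlenga (2026) argues that such leakage is needed for accuracy. To our knowledge, **its optimal cost in terms of the two Lipschitz constants has not been determined**.

## 3 METHODOLOGY

### 3.1 Error of the Alpha Bottleneck

Let $Z\in[-1,1]^d$ be the characteristics of one asset, with true loadings $\beta^*(Z)\in\mathbb R^K$ and true alpha $\alpha^*(Z)\in\mathbb R$. For a loading map $G:[-1,1]^d\to\mathbb R^K$ and a head $\Gamma:\mathbb R^K\to\mathbb R$, define

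$$\mathcal R(G,\Gamma)=\mathbb E\|G(Z)-\beta^*(Z)\|^2+\mathbb E|\Gamma(G(Z))-\alpha^*(Z)|^2,$$

$$\mathcal E(A,B)=\inf\{\mathcal R(G,\Gamma):\operatorname{Lip}G\leqslant A,\ \operatorname{Lip}\Gamma\leqslant B\}. \tag{2}$$

Thus $\mathcal R$ is the squared $L_2$ error of the parameter functions. It is comparable to the excess squared loss when the factors are observed, independent of $Z$, and have nonsingular covariance, and the noise has conditional mean zero.

### 3.2 Proof Strategy

For the lower bounds, we place a topological obstruction at a random location and at a scale determined by the error. On its low-dimensional faces, $G$ must stay near the true loadings. The obstruction then forces faces with different alphas to collide.

For the upper bounds, we push the loadings onto the skeleton of a randomly shifted grid, in the spirit of Federer & Fleming (1960), and record alpha in a transverse direction. The transition zones are rerouted through coarser grids. This branching across scales is borrowed from the study of microstructure (Kohn & Müller, 1994).

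## 4 MAIN THEORETICAL RESULTS

**Assumption 1.** *The map $(\beta^*,\alpha^*)$ is Lipschitz and $Z$ has a density. On some nonempty open set $U$, the density is bounded away from zero, and $(\beta^*,\alpha^*)$ is $C^1$ with Jacobian of rank $K+1$.*

Positive constants $c,C$ may depend on $K$, $d$, the law of $Z$, and $(\beta^*,\alpha^*)$, but never on $A$ or $B$. The symbol $\asymp$ denotes equality up to such constants. Set

$$M_2=A^{-8/9}B^{-2/3},\qquad M_3=A^{-5/3}B^{-2/3},\qquad M_4=A^{-15/8}B^{-1},$$

and $M_K=0$ for all other $K$.

### 4.1 Nonasymptotic Lower Bound

**Theorem 1.** *Under Assumption 1, for all $K\geqslant1$ and $A,B\geqslant1$,*

$$\mathcal E(A,B)\geqslant c\,(A^{-K}+B^{-2}+M_K). \tag{3}$$

*Moreover, $\mathcal R(G,\Gamma)\geqslant cA^{-K}$ for every $A$-Lipschitz $G$ and every Borel $\Gamma$.*

The proof is given in Appendix A.2. It uses the law of $Z$ only through the lower bound on its density in $U$. Conditioning on the other assets and on $Y_t$ therefore gives the following.

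**Corollary 1.** *In (1), suppose that the characteristics $z_i$ of asset $i$ satisfy Assumption 1 and are independent of $Y_t$ and of the other rows of $Z_t$. Suppose that row $i$ of $G_\beta$ is $A$-Lipschitz in $z_i$, and that the head is $B$-Lipschitz in the loadings, with $A,B\geqslant1$. Then the error for asset $i$ is at least the right side of (3), for every graph and every number of assets.*

### 4.2 Attainability

**Theorem 2.** *Under Assumption 1, for $K\neq4$ and all $A,B\geqslant1$,*

$$\mathcal E(A,B)\asymp A^{-K}+B^{-2}+M_K. \tag{4}$$

*For $K=4$, we have $\mathcal E(A,B)\leqslant C(A^{-4}+B^{-2}+A^{-3/2}B^{-1})$. The upper bounds are attained by ReLU networks, with no restriction on their size.*

The proof is given in Appendix A.3. These networks use only the characteristics of the asset itself, which corresponds to the graph with self-loops only.

At $B=A^{K/2}$, the terms $M_2,M_3,M_4$ equal $A^{-14/9},A^{-8/3},A^{-31/8}$, each of larger order than $A^{-K}$. Hence **the two separate costs simply add exactly when $K=1$ or $K\geqslant5$**. The exact order for $K=4$ remains open.

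### 4.3 Interpretability of the Loadings

**Theorem 3.** *Under Assumption 1, there is $c>0$ such that, for every Borel $\Gamma$:*

*(1) every Lipschitz $G$, whatever its Lipschitz constant, satisfies*

$$\mathcal R(G,\Gamma)+\mathbb E\|\nabla G(Z)-\nabla\beta^*(Z)\|\geqslant c;$$

*(2) every continuous $G$ satisfies $\sup\|G-\beta^*\|+\sup|\Gamma\circ G-\alpha^*|\geqslant c$.*

The proof is given in Appendix A.4. Part (1) shows that a consistent fit misstates, on average, how the characteristics affect the loadings.

Part (2) is the classical obstruction from Section 2.2. We record it because the proof of Theorem 2 in Anonymous (2026) needs the uniform approximation error in its Eq. (46) to vanish. That step is unavailable when the target is a pair $(\beta^*,\alpha^*)$ satisfying Assumption 1.

The $L_2$ rate stated there, $\varepsilon_T=T^{-p/(p+d_c)}$ up to logarithms, is not itself excluded. But any fit that attains it must have $\operatorname{Lip}G\geqslant c\varepsilon_T^{-1/K}$ and $\operatorname{Lip}\Gamma\geqslant c\varepsilon_T^{-1/2}$ for large $T$.

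## 5 EXAMPLE: LINEAR IPCA

Let $Z$ be uniform, and let the data follow linear IPCA with $\Gamma_\alpha\neq0$. The normalization in Section 2.1 gives rank $K+1$, so Assumption 1 holds. Over all ReLU networks, the infimum of $\mathcal R$ is zero and is not attained. Table 1 follows from Theorems 1 and 2. The values $K=5,6$ recommended for HeterIPCA fall in its last column.

**Table 1:** Order of the smallest $A$ that permits error $\varepsilon\to0$. Here $C$ is a sufficiently large constant.

| Head | $K=1$ | $K=2$ | $K=3$ | $K=4$ | $K\geqslant5$ |
|---|---|---|---|---|---|
| Unrestricted | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/K}$ |
| $B=C\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-2/5}$ | between $\varepsilon^{-4/15}$ and $\varepsilon^{-1/3}$ | $\varepsilon^{-1/K}$ |

## 6 CONCLUSION

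Under Assumption 1, an asset-wise head can read alpha from the loadings only if both networks become steep and the marginal effects are distorted. We have determined the optimal trade-off for every number of factors except four. The cost is architectural: it disappears if the head receives one additional learned feature of the asset that is not used as a loading.

## REFERENCES

Anonymous. Interpretable heterogeneous instrumented principal component analysis. Submitted to ICLR 2027, 2026.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

M. Espinosa Zarlenga. In defense of information leakage in concept-based models. arXiv:2606.10669, 2026.

H. Federer and W. Fleming. Normal and integral currents. *Ann. of Math.*, 72, 1960.

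P. A. Floor and T. A. Ramstad. Shannon-Kotel'nikov mappings for analog point-to-point communications. arXiv:0904.1538, 2009.

G. Friesecke, R. James, and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 55, 2002.

B. Kelly, S. Pruitt, and Y. Su. Characteristics are covariances: A unified model of risk and return. *J. Financial Economics*, 134, 2019.

P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.

R. Kohn and S. Müller. Surface energy and microstructure in coherent phase transitions. *Comm. Pure Appl. Math.*, 47, 1994.

M. Kvalheim and E. Sontag. Why should autoencoders work? *TMLR*, 2024.

M. Kvalheim and E. Sontag. Autoencoding dynamics: Topological limitations and capabilities. arXiv:2511.04807, 2025.

A. Mahinpei et al. Promises and pitfalls of black-box concept learning models. Preprint, 2021.

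J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

E. Parisini et al. Leakage and interpretability in concept-based models. arXiv:2504.14094, 2025.

C. Shannon. Communication in the presence of noise. *Proc. IRE*, 37, 1949.

## A APPENDIX

### A.1 Preliminaries

#### A.1.1 Reduction to a Canonical Problem

In the canonical problem, $Z=(b,a)$ is uniform on $\Omega=[0,1]^K\times[0,1]$, with $\beta^*=b$ and $\alpha^*=a$.

By the submersion theorem, there are $\rho>0$ and a bi-Lipschitz chart $\Phi:\Omega\times[0,1]^{d-K-1}\to U$ such that

$$(\beta^*,\alpha^*)(\Phi(b,a,w))=(b_0+\rho b,\ a_0+\rho a).$$

By Fubini's theorem, for some $w$ the maps $(G(\Phi(\cdot,w))-b_0)/\rho$ and $(\Gamma(b_0+\rho\,\cdot)-a_0)/\rho$ have canonical error at most $C\mathcal R(G,\Gamma)$. Their Lipschitz constants are at most $CA$ and $B$. It thus suffices to prove Theorem 1 for the canonical problem. Write

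$$D=\|G(b,a)-b\|,\qquad H=|\Gamma(G(b,a))-a|,\qquad \varepsilon=\int_\Omega(D^2+H^2).$$

Then $D$ is $2A$-Lipschitz, and $H$ is $2AB$-Lipschitz when $\Gamma$ is $B$-Lipschitz.

#### A.1.2 Random Faces

Let $\xi,a_1,a_2,a_3$ be independent and uniform on $[1/3,2/3]^K$, $[0,1/5]$, $[2/5,3/5]$, and $[4/5,1]$, respectively. Write $G_i,D_i,H_i$ for the restrictions to $a=a_i$. A collision between different alphas forces an error:

$$G_i(b)=G_j(b'),\ i\neq j\quad\Longrightarrow\quad\max\{H_i(b),H_j(b')\}\geqslant1/10. \tag{5}$$

Let $\langle\cdot\rangle_F$ denote the average over a polytope $F$ in its own dimension. Suppose that $F-\xi$ lies in $[-1/3,1/3]^K$ and is independent of $(\xi,a_i)$. A uniform point of $F\times\{a_i\}$ then has bounded density in $\Omega$, so

$$\mathbb E\langle D_i^2+H_i^2\rangle_F\leqslant C\varepsilon. \tag{6}$$

For a bounded number of such polytopes, Markov's inequality makes all these averages at most $C\varepsilon$ with probability at least $3/4$. We call such an outcome *typical*.

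**Lemma A1.** *Let $F$ be an $m$-dimensional convex polytope, $m\geqslant0$, that has diameter at most $Cs$ and contains an $m$-ball of radius $cs$. Let $g\geqslant0$ be $\Lambda$-Lipschitz on $F$. Suppose that $g\geqslant\delta$ at $N$ points with mutual distances at least $\rho$, where $\rho\leqslant C\min(s,\delta/\Lambda)$. Then*

$$\langle g^2\rangle_F\geqslant c'N\delta^2(\rho/s)^m.$$

*Proof.* Shrink $F$ toward each point by the factor $c''\rho/s$. For small $c''$, the copies are disjoint subsets of $F$ on which $g\geqslant\delta/2$. □

#### A.1.3 Cited Results

Besides Brouwer degree and the Poincaré–Miranda theorem, we use two known results.

**Lemma A2** (van Kampen–Flores; see Matoušek 2003, Chapter 5). *Consider the simplicial complex whose vertices form $m+1$ disjoint triples, and whose maximal faces contain one vertex from each triple. Under any continuous map of this complex into $\mathbb R^{2m}$, two vertex-disjoint maximal faces have intersecting images.*

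**Lemma A3** (Lipschitz truncation; Friesecke et al. 2002, Proposition A.1). *Let $V$ be a ball. For every $v\in W^{1,1}(V;\mathbb R^K)$, there is a $C$-Lipschitz $\tilde v$ with $|\{v\neq\tilde v\}|\leqslant C\int_V\|\nabla v\|$. The constant depends only on $V$ and $K$.*

### A.2 Proof of Theorem 1

**Part ①: the term $B^{-2}$.** We have $|\Gamma(b)-a|\leqslant H+BD$ and $\int_\Omega|\Gamma(b)-a|^2\geqslant1/12$. By the Cauchy–Schwarz inequality,

$$\varepsilon\geqslant\frac1{12(1+B^2)}. \tag{7}$$

**Part ②: the term $A^{-K}$.** Here $\Gamma$ need only be Borel. We may assume $\varepsilon\leqslant c_1A^{-K}$ for a small constant $c_1$. Fix a typical outcome for the cube $Q=\xi+[-1/4,1/4]^K$ and its facets.

If $D_i\geqslant1/8$ somewhere on a facet, Lemma A1 gives $C\varepsilon\geqslant cA^{-(K-1)}$, a contradiction. By the Poincaré–Miranda theorem, both $G_1(Q)$ and $G_2(Q)$ therefore contain $Q'=\xi+[-1/8,1/8]^K$.

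For one $i\in\{1,2\}$, the set $\{y\in Q':|\Gamma(y)-a_i|\geqslant1/10\}$ has at least half the volume of $Q'$. Since $G_i$ is $A$-Lipschitz, its preimage in $Q$ has volume at least $cA^{-K}$. Hence $C\varepsilon\geqslant\langle H_i^2\rangle_Q\geqslant cA^{-K}$.

**Part ③: links, for $K=3$.** Put $s=C_1\sqrt{A\varepsilon}$ with $C_1$ large. We may assume $\varepsilon\leqslant c_1M_3$, with $c_1$ so small that $s\leqslant1/10$. By (7), $s\geqslant c/B$. Consider the squares

$$F_1=\xi+[-3s,s]\times[-2s,2s]\times\{0\},\qquad F_2=\xi+[-s,3s]\times\{0\}\times[-2s,2s].$$

Their boundary curves are at distance $2s$. Fix a typical outcome for the squares and their edges. If $D_i\geqslant s/4$ somewhere on an edge, Lemma A1 gives $C\varepsilon\geqslant cs^2/A=cC_1^2\varepsilon$. For large $C_1$, it follows that $D_i<s/4$ on $\partial F_i$.

Fix $t\in[s/2,3s/2]$. For $\lambda\in[0,1]$, set $G_i^\lambda=(1-\lambda)\mathrm{id}+\lambda G_i$, and define $\Psi_\lambda:F_1\times F_2\to\mathbb R^4$ by

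$$\Psi_\lambda(p,q)=\big(G_1^\lambda(p)-G_2^\lambda(q),\ \operatorname{dist}(G_1^\lambda(p),\partial F_1)-t\big).$$

There is no zero on the boundary. Indeed, if the first component vanishes, the distance in the second is at most $s/4$ for $p\in\partial F_1$, and at least $7s/4$ for $q\in\partial F_2$.

The map $\Psi_0$ has the single zero $p=q=\xi+(s-t,0,0)$, near which it is affine and invertible. Its degree is $\pm1$, so $\Psi_1$ also has a zero. Thus, for every such $t$, the set $G_1(F_1)\cap G_2(F_2)$ contains a point at distance $t$ from $\partial F_1$.

Choose at least $sB$ values of $t$, spaced $1/B$ apart. The corresponding points are $1/B$-separated. By (5), one square $F_i$ contains at least $sB/2$ points that are $1/(AB)$-separated and have $H_i\geqslant1/10$. Lemma A1 gives

$$C\varepsilon\geqslant c\,sB\,(ABs)^{-2}.$$

Substituting $s$ yields $\varepsilon^{3/2}\geqslant cA^{-5/2}B^{-1}$, that is, $\varepsilon\geqslant cM_3$.

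**Part ④: crossings, for $K=2m$ with $m\in\{1,2\}$.** Let $\gamma=1/3$ for $m=1$ and $\gamma=7/8$ for $m=2$. Define

$$s=C_2A^\gamma\sqrt\varepsilon,\qquad \delta^{m+1}=C_1\varepsilon(As)^{m-1}.$$

Direct substitution gives, in both cases,

$$(\delta/s)^{m+1}\leqslant C_1C_2^{-2},\qquad \varepsilon A^m\delta/s^3=C_2^{-2}(C_1C_2^{-2})^{1/(m+1)}. \tag{8}$$

We choose $C_1$ large and then $C_2$ large. We may assume $\varepsilon\leqslant c_1M_K$. Since $M_K\leqslant A^{-2\gamma}$, a small $c_1$ makes $s$ as small as needed.

*The random configuration.* Fix $m$ triples of points in $\mathbb R^{2m}$ that, together with the origin, are in general position. Perturb each point independently and uniformly within a small ball of fixed radius. Then multiply the points by $s$ and translate them by $\xi$.

Let $\sigma$ range over the $(m-1)$-simplices with one vertex from each triple, and put $\Delta_\sigma=\operatorname{conv}(\xi,\sigma)$. By general position, all these simplices satisfy the shape condition of Lemma A1. Moreover, for a constant $c_0>0$,

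$$\operatorname{dist}(\Delta_\sigma,\sigma')\geqslant c_0s\quad\text{whenever $\sigma,\sigma'$ are vertex-disjoint.}$$

By (8), we may arrange $\delta\leqslant c_0s/4$. We now exclude two events.

*First event: $D_i>\delta$ somewhere on some $\sigma$.* Lemma A1 then gives

$$\langle D_i^2\rangle_\sigma\geqslant c\delta^2\big(\delta/(As)\big)^{m-1}=cC_1\varepsilon.$$

By (6), this event has probability at most $1/4$ for large $C_1$.

*Second event: some $G_i(\Delta_\sigma)$ comes within $\delta$ of a simplex $\sigma'$ that is vertex-disjoint from $\sigma$.* The approaching point must belong to

$$W=G_i(\{b\in\Delta_\sigma:D_i(b)\geqslant c_0s/2\}).$$

Condition on $\xi$, $a_i$, and the vertices of $\sigma$, which determine $W$. Take a maximal $\delta$-separated subset of $W$, of size $N$. Its preimages are $\delta/A$-separated, so Lemma A1 gives

$$N\leqslant Cs^{-2}(As/\delta)^m\langle D_i^2\rangle_{\Delta_\sigma}.$$

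The event requires $\sigma'$ to pass within $2\delta$ of one of these $N$ points.

The perturbations of the vertices of $\sigma'$ remain independent under the conditioning. Hence a point of $\sigma'$ with fixed barycentric coordinates has density at most $Cs^{-2m}$. A fixed list of $C(s/\delta)^{m-1}$ barycentric coordinates gives a $\delta$-net of $\sigma'$. Thus $\sigma'$ passes within $2\delta$ of a given point with probability at most $C(\delta/s)^{m+1}$. By (6), the second event has probability at most $C\varepsilon A^m\delta/s^3$. By (8), this is at most $1/4$ for large $C_2$.

*The collision.* Fix a typical outcome outside both events. Add the triple $\{1,2,3\}$ to the $m$ triples, and map the complex of Lemma A2 as follows. The point with weight $1-t$ on the vertex $i$ and weight $t$ on $b\in\sigma$ is sent to

$$\begin{cases}G_i(\xi+2t(b-\xi)),&0\leqslant t\leqslant1/2,\\(2-2t)G_i(b)+(2t-1)b,&1/2\leqslant t\leqslant1.\end{cases}$$

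This map is well defined and continuous. The image of the face spanned by $i$ and $\sigma$ consists of $G_i(\Delta_\sigma)$ and a subset of the $\delta$-neighborhood of $\sigma$.

Lemma A2 gives $i\neq j$ and vertex-disjoint $\sigma,\sigma'$ whose faces have intersecting images. The two neighborhoods are disjoint, and the second event is excluded. Therefore $G_i(\Delta_\sigma)$ meets $G_j(\Delta_{\sigma'})$.

Since $s\geqslant c/B$ by (7), we can apply (5) and Lemma A1 with $\rho=1/(AB)$ to get $C\varepsilon\geqslant c(ABs)^{-m}$. This reads $\varepsilon^{3/2}\geqslant cA^{-4/3}B^{-1}$ for $m=1$, and $\varepsilon^2\geqslant cA^{-15/4}B^{-2}$ for $m=2$. In both cases, $\varepsilon\geqslant cM_K$. □

### A.3 Proof of Theorem 2

**Part ①: reduction to periodic codes.** Only the upper bounds remain. If $A$ or $B$ is bounded by a constant, constant maps suffice. Otherwise it is enough to obtain Lipschitz constants $CA$ and $CB$, and then apply the result to $A/C$ and $B/C$.

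It is also enough to construct Lipschitz maps. Linear interpolation on fine standard triangulations of boxes approximates $G$ and $\Gamma$ uniformly, and increases their Lipschitz constants by bounded factors. The interpolants, extended by clamping the input to the box, are ReLU networks (Arora et al., 2018).

After an affine change, assume $\alpha^*\in[0,1]$. Fix a small constant $\eta_0\leqslant1/10$. For each $\eta\in(0,\eta_0]$, we will construct:

- a $CA$-Lipschitz map $P:\mathbb R^K\to\mathbb R^K$ such that $P(u)-u$ is $L\mathbb Z^K$-periodic, for some $L$, and has mean square at most $C$;
- a $C$-Lipschitz field $\nu:\mathbb R^K\to\mathbb R^K$ with $\|\nu\|\leqslant C$;
- a $1/\eta$-Lipschitz function $\varphi:\mathbb R^K\to[0,1]$;
- an $L\mathbb Z^K$-periodic set $S$ of density at most $\pi$ such that

$$\varphi\big(P(u)+a\nu(P(u))\big)=a\qquad\text{for all }u\notin S,\ a\in[0,1]. \tag{9}$$

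Given $h\in[1/B,1]$, take $\eta=\eta_0/(Bh)$. For a shift $\zeta$, put $u=\beta^*(z)/h+\zeta$ and

$$G(z)=h\big[P(u)+\alpha^*(z)\nu(P(u))-\zeta\big],\qquad \Gamma(y)=\varphi(y/h+\zeta).$$

Their Lipschitz constants are at most $CA$ and $CB$. If $\zeta$ is uniform on a period cell, then $u$ is uniform modulo the period for every $z$. Hence some $\zeta$ satisfies

$$\mathcal R(G,\Gamma)\leqslant C(h^2+\pi). \tag{10}$$

Both constructions use a staircase $q_{s,\lambda}:\mathbb R\to\mathbb R$, where $\lambda\geqslant2$. Its *ramps* are the intervals on which $\operatorname{dist}(t,s\mathbb Z)\leqslant s/(2\lambda)$. Off the ramps, it sends $t$ to the midpoint of the interval of the grid $s\mathbb Z$ containing $t$. On each ramp, it interpolates linearly. It is $\lambda$-Lipschitz and moves points by at most $s$. The ramps have density $1/\lambda$, and on them its value is uniform modulo $s$.

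**Part ②: branching codes, for $K\neq2$.** Choose powers of two $\ell\leqslant L$ with

$$\ell=L=1\ \ (K=1),\qquad \ell=L\asymp\sqrt A\ \ (K=3,4),\qquad \ell\asymp\sqrt A,\ L\asymp A\ \ (K\geqslant5).$$

Below, $s$ ranges over $1,2,4,\dots$, and $q_s=q_{s,A}$. Let $d_s^{(1)}\leqslant d_s^{(2)}$ be the two smallest of the numbers $\operatorname{dist}(u_i,s\mathbb Z)$. Define the local scale

$$\tau(u)=\max\Big\{1,\ \min\Big(\ell,\max_{s<\ell}(3s-Ad_s^{(1)})\Big),\ \min\Big(L,\max_{s<L}(3s-Ad_s^{(2)})\Big)\Big\},$$

where empty maxima equal $-\infty$. It is $A$-Lipschitz. The set $\{d_s^{(j)}<3s/A\}$ has density at most $CA^{-j}$. Summing over $s$, the mean of $\tau^2$ is at most $C(1+\ell^2/A+L^2/A^2)\leqslant C$.

Call $u$ *coarse* if $\tau(u)=L$, and then put $P_i(u)=q_L(u_i)$. Otherwise $\tau(u)\in[s,2s)$ for some $s<L$. Call such $u$ *fine of scale $s$*, and put

$$P_i(u)=(1-\lambda_i)q_s(u_i)+\lambda_iq_{2s}(u_i),$$

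where $\lambda_i$ is $K(\tau/s-1)-(i-1)$ clamped to $[0,1]$. These formulas are continuous and $C$-Lipschitz in $\tau\in[1,L]$, and $A$-Lipschitz in $u_i$. Hence $P$ is $CA$-Lipschitz. Also $\|P(u)-u\|\leqslant C\tau(u)$, which gives the mean square bound.

*Fixed indices.* For coarse $u$, call $i$ *fixed* if $u_i$ is off the ramps of $q_L$. Then $P_i(u)\in L(\mathbb Z+1/2)$.

For fine $u$ of scale $s$, call $i$ *crossing* if $\operatorname{dist}(u_i,s\mathbb Z)\leqslant s/A$. Since $\tau<2s$, there is at most one crossing index, and none if $s<\ell$. For any other index, $u_i$ is off the ramps of both $q_s$ and $q_{2s}$. Then $P_i(u)$ lies between the midpoint of an $s$-interval and that of its parent $2s$-interval, so

$$\operatorname{dist}(P_i(u),2s\mathbb Z)\geqslant s/2. \tag{11}$$

Call a noncrossing index *fixed* if $\lambda_i\in\{0,1\}$. Then $P_i(u)\in(s/2)\mathbb Z$. At most one $\lambda_i$ lies in $(0,1)$. Thus a fine point has at most $k$ nonfixed indices, where $k=1$ for $K=3,4$ and $k=2$ for $K\geqslant5$. There are no fine points for $K=1$.

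*The head.* Say that $u,u'$ *conflict* if $0<|P_i(u)-P_i(u')|\leqslant2\eta$ for every $i$. All fixed values lie in $\frac12\mathbb Z$, so conflicting points share no fixed index. Since $2k<K$, two fine points never conflict.

Let $S$ consist of the coarse points that conflict either with a fine point or with a coarse point having at least as many fixed indices. No two points outside $S$ conflict.

Put $\nu\equiv\eta(1,\dots,1)$. For $u,u'\notin S$, some coordinate of $P(u)-P(u')$ is either zero or larger than $2\eta$ in absolute value. In both cases,

$$\|P(u)+a\nu-P(u')-a'\nu\|\geqslant\eta|a-a'|\qquad(a,a'\in[0,1]).$$

Hence (9) defines a $1/\eta$-Lipschitz function on a subset of $\mathbb R^K$. Extend it with the same constant and clamp it to $[0,1]$ to obtain $\varphi$.

*The density of $S$.* Suppose that $L/g$ is an integer. Require $j$ specified coordinates to lie on ramps of $q_L$, with $t$ specified ones among them mapped within $2\eta$ of $g\mathbb Z$. The resulting set has density at most $A^{-j}(4\eta/g)^t$.

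Let $u\in S$ have $r$ fixed indices, and let $u'$ witness its membership in $S$. The case $r=0$ has density at most $A^{-K}$. For $r\geqslant1$, there are three cases.

(a) *$u'$ is coarse.* Then $r\leqslant K/2$, and at least $r$ of the $K-r$ ramp coordinates of $u$ are mapped within $2\eta$ of $(L/2)\mathbb Z$. The density is at most $CA^{-(K-r)}(\eta/L)^r$.

(b) *$u'$ is fine of scale $L/2$.* At least $K-k$ coordinates of $u$ lie on ramps and are mapped within $2\eta$ of $(L/4)\mathbb Z$. The density is at most $C(\eta/(AL))^{K-k}$.

(c) *$u'$ is fine of scale $s<L/2$.* Now $L(\mathbb Z+1/2)\subset2s\mathbb Z$. By (11), every fixed index of $u$ is a crossing index of $u'$. Hence $r=1$ and $s\geqslant\ell$, which forces $K\geqslant5$. At least $K-2$ ramp coordinates of $u$ are mapped within $2\eta$ of $(\ell/2)\mathbb Z$. The density is at most $CA^{-(K-1)}(\eta/\ell)^{K-2}$.

Inserting $\ell$ and $L$, and using $\eta A^{-7/2}\leqslant A^{-4}+\eta^2A^{-3}$ when $K=4$, we obtain

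$$\pi\leqslant C\begin{cases}A^{-K},&K=1\text{ or }K\geqslant5,\\A^{-3}+\eta A^{-5/2},&K=3,\\A^{-4}+\eta^2A^{-3},&K=4.\end{cases}$$

In these three cases, take respectively

$$h=1/B,\qquad h=\max(1/B,\ A^{-5/6}B^{-1/3}),\qquad h=\max(1/B,\ A^{-3/4}B^{-1/2}).$$

Then (10), with $\eta=\eta_0/(Bh)$, gives the stated bounds.

**Part ③: a serpentine code, for $K=2$.** Let $L=\lceil A^{1/3}\rceil$. Draw an arc that goes straight from $(0,0)$ to $(1,1)$, and then runs alternately up and down the columns $\{i\}\times[1,L-1]$ for $i=1,\dots,L-1$, joined by unit horizontal steps. Round its corners by circular arcs of radius $1/4$. Let $\chi$ be its arc-length parametrization from the origin.

Let $X$ be the union of all $L\mathbb Z^2$-translates of this arc and of the two coordinate axes. Its only junctions are the points of $L\mathbb Z^2$, where straight branches meet at angles of at least $45^\circ$. Elsewhere its curvature is at most $4$, and nonadjacent pieces are separated by an absolute constant.

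*The head.* Choose a continuous unit normal on each arc and each line. Let $\nu(x)$ be this normal times $\min(\eta,\operatorname{dist}(x,L\mathbb Z^2)/3)$. By the geometry just described, $\nu$ is $C$-Lipschitz on $X$, and we extend it to a bounded $C$-Lipschitz field on $\mathbb R^2$. For small $\eta_0$, we also have

$$\operatorname{dist}(x+a\nu(x),X)=a\eta\qquad\text{if }x\in X,\ \operatorname{dist}(x,L\mathbb Z^2)\geqslant3\eta,\ a\in[0,1].$$

Near a junction, this uses $1/3<\tan22.5^\circ$. Set $\varphi=\min(1,\operatorname{dist}(\cdot,X)/\eta)$.

*The map $P$.* Let $R$ be the set of points with a coordinate on a ramp of $q_{L,A}$. Put $Q_i(u)=q_{L,A}(u_i)-L/2$. Off $R$, the point $Q(u)$ is the lower left corner of the period cell containing $u$.

For $(i,j)\in\{0,\dots,L-1\}^2$, let $\theta_0(i,j)$ be the parameter of a point of $\chi$ nearest to $(\max(i,1),\max(j,1))$. These values lie in $[1,CL^2]$, and neighboring values differ by at most $CL$. Extend $\theta_0$ bilinearly. On $[0,L]^2\setminus R$, define

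$$\theta(u)=\min\Big\{\theta_0\big(q_{1,A/L}(u_1)-\tfrac12,\ q_{1,A/L}(u_2)-\tfrac12\big),\ A\operatorname{dist}(u,R)\Big\}.$$

The ramps of both staircases have width $L/A$, so the argument of $\theta_0$ lies in $[0,L-1]^2$. Extend $\theta$ periodically, with $\theta=0$ on $R$. It is $CA$-Lipschitz, and so is $P=Q+\chi\circ\theta$.

We have $\|P(u)-u\|\leqslant CL$ everywhere. This improves to $C$ unless a coordinate of $u$ is on a ramp of $q_{1,A/L}$, or $\operatorname{dist}(u,R)\leqslant CL^2/A$. These exceptions have density at most $CL/A$. The mean square of $P(u)-u$ is therefore at most $C(1+L^3/A)\leqslant C$.

*The density of $S$.* We have $P(u)\in X$ unless both coordinates are on ramps of $q_{L,A}$, which has density $A^{-2}$. Otherwise, (9) can fail only if $P(u)$ is within $3\eta$ of $L\mathbb Z^2$.

If exactly one coordinate is on such a ramp, $P(u)$ is uniform along an edge of length $L$, so failure has density at most $C\eta/(AL)$. If neither is, failure requires $\theta(u)\leqslant3\eta<1$. Since $\theta_0\geqslant1$, this forces $\operatorname{dist}(u,R)\leqslant3\eta/A$, which again has density at most $C\eta/(AL)$.

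Hence $\pi\leqslant C(A^{-2}+\eta A^{-4/3})$. Taking $h=\max(1/B,A^{-4/9}B^{-1/3})$ in (10) gives $\mathcal R\leqslant C(A^{-2}+B^{-2}+M_2)$. □

### A.4 Proof of Theorem 3

(1) Let $\kappa$ be the sum to be bounded below, and fix a ball $V\subset U$. Clamping $\Gamma$ to the range of $\alpha^*$ does not increase $\mathcal R$, so assume that this has been done.

Apply Lemma A3 to $v=G-\beta^*$ on $V$. Project $\tilde v$ onto the unit ball of $\mathbb R^K$, add $\beta^*$, and extend to the cube. This gives a $C$-Lipschitz map $\tilde G$.

On $V$, we have $\tilde G=G$ outside $\{v\neq\tilde v\}\cup\{\|v\|>1\}$. This set has volume at most $C\kappa$, and the errors of $(\tilde G,\Gamma)$ are bounded on it. For $Z$ uniform on $V$, the error of $(\tilde G,\Gamma)$ is thus at most $C\kappa$. By the last assertion of Theorem 1, it is also at least a positive constant. Hence $\kappa\geqslant c$.

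(2) Pass to the canonical problem through the chart in Appendix A.1.1. If $\sup D<1/2$, the Poincaré–Miranda theorem shows that both $G(\cdot,0)$ and $G(\cdot,1)$ attain the center of the cube. The value of $\Gamma$ there differs from either $0$ or $1$ by at least $1/2$. Hence $\sup H\geqslant1/2$. □
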